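# The Exact Price of Burstiness in Delay Optimal Scheduling over Multi-State Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bursty traffic worsens the tradeoff between queueing delay and transmission power. We ask by how much, and what "burstier" should mean. We answer both questions for a single link with an infinite buffer and i.i.d. bounded batch arrivals, which sends at most one packet per slot over an i.i.d. finite-state fading channel. At a given arrival rate, the optimal tradeoff is the value of a convex program in which the traffic appears only through the sojourn time $T$ of a packet under unlimited power. For two arrival laws of the same rate, we prove that the ratio of the extra delays caused by a power constraint lies between the infimum and the supremum of the ratio of the generalized Lorenz curves of $T$. This holds for every channel and every binding budget above the minimum power, and both constants are best possible for every pair of laws. We deduce a necessary and sufficient burstiness order, a sharp Pollaczek–Khinchine bound on the whole tradeoff curve, and the exact best and worst laws of given mean, variance and maximum batch size. We also solve the minimax scheduling problem for adaptively generated bounded arrivals with two constrained conditional moments. Finally, we show that traffic of far larger variance can have a far smaller minimum delay.

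## I. Introduction

A wireless transmitter saves power by holding packets until the channel is good, and it pays for the saving with delay. This tradeoff has been a basic problem of cross-layer design since [1], [2]. It depends on the randomness of the traffic as well as on that of the channel. A designer rarely knows the whole arrival distribution, so it matters which features of that distribution determine the tradeoff.

Earlier work falls into two groups. The first studies the ends of the tradeoff curve. Large-delay scaling laws are given in [2]–[4] and small-delay laws in [5]. Qu and Varma [6] recently obtained matching orders for the related problem of controlling the arrival rate of a birth–death queue. These results describe rates of growth for a fixed traffic model.

The second group computes the optimal policy at every power budget. Fixed-rate transmission is treated in [7] for Bernoulli arrivals and in [8] for batch arrivals. Wang, Liu, Chen and Ephremides [9] combine arbitrary batch distributions with multi-state fading. They reduce the problem to a linear program and show that a dual-threshold policy is optimal. Threshold structure is also known for adaptive rates [10], Markov arrivals [11] and Markov channels [12]. These methods solve one arrival law at a time. The effect of burstiness is examined numerically in [9], where the delay is seen to grow with the arrival variance. The usual convexity argument explains this for mean-preserving spreads, but it gives no size for the effect and cannot compare two laws of equal variance.

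In this paper, we determine the effect of burstiness in the model of [9]. Let $T$ be the number of slots that a packet spends in the system when power is unlimited, and let $L_T(u)=\int_0^uF_T^{-1}(v)\,dv$ be its generalized Lorenz curve. Let $\Delta_\theta(p)$ be the least extra delay that a power budget $p$ forces on the arrival law $\theta$. Our main result, Theorem 3, states that two laws $\theta,\theta'$ of the same rate satisfy

$$
\inf_{0<u\le1}\frac{L_T(u)}{L_{T'}(u)}\;\le\;\frac{\Delta_\theta(p)}{\Delta_{\theta'}(p)}\;\le\;\sup_{0<u\le 1}\frac{L_T(u)}{L_{T'}(u)}
$$

on every channel and at every binding budget above the minimum power. Neither bound can be improved for any pair of laws. Theorem 4 then finds the extremal laws for given mean, variance and maximum batch size. They depend on neither the channel nor the budget. Theorem 5 shows that the worst of them remains the worst case when bounded arrivals are chosen adaptively under conditional moment constraints.

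The difficulty is that the optimal policy changes with the arrival law. We handle it in two steps. First, we write the average power as a divergence between a freely chosen distribution and its shift by $T$. Second, we show that the dual of the resulting program has a concave solution. Concavity allows a dual solution for one law to be rescaled into a lower bound for the other.

Several ingredients have precedents. The splitting of the queue in Lemma 1 is a stochastic decomposition of Fuhrmann–Cooper type [13]. For birth–death queues, [6] expresses regret as an $f$-divergence between the stationary law and its shift. The same form of optimization appears in noise design for differential privacy [14]. Recursive solutions of skip-free control problems go back at least to [15], [16]. The passage from the sign of a third derivative to a two-point extremal law is classical, and is applied to uncontrolled queues in [17]. Theorem 5 uses Blackwell's approachability argument [18]. To our knowledge, the reduction to $T$, the concavity of the dual solution and the resulting comparison theorems are new.

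Section II gives the model, and Section III describes the steady states of probabilistic scheduling. Section IV derives the convex program, and Section V solves its dual. Section VI contains the results on burstiness. Section VII gives an example and Section VIII concludes. We write $x^+=\max\{x,0\}$ and use $*$ for convolution.

## II. System Model

In slot $n\ge1$, a batch of $a[n]$ packets arrives. Except in Theorem 5, the batches are i.i.d. with $\Pr\{a[n]=m\}=\theta_m$ for $0\le m\le M$. Their mean is $\lambda\in(0,1)$ and their variance is $\sigma^2$. We set $\xi=\frac12\mathbb E[a(a-1)]$.

The channel states $h[n]\in\{1,\dots,W\}$, with $W\ge2$, are i.i.d. and independent of the arrivals. State $w$ has probability $\eta_w>0$, and sending one packet in it costs $P_w$, where $P_1>\dots>P_W>0$.

The scheduler sees $h[n]$ and the backlog $t[n]=q[n-1]+a[n]$. It sends $s[n]\in\{0,1\}$ packets, with $s[n]\le t[n]$, so that

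$$
q[n]=q[n-1]+a[n]-s[n],\qquad q[0]=0 .
$$

The buffer is infinite. A policy may be randomized and may use the whole past. Its average delay, defined through Little's law, and its average power are

$$
D=\limsup_{N\to\infty}\frac1{\lambda N}\sum_{n=1}^N\mathbb E\,q[n],\qquad
P=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\big[P_{h[n]}s[n]\big].
$$

The optimal tradeoff $D_\theta^*(p)$ is the infimum of $D$ over all policies with $P\le p$.

## III. Probabilistic Scheduling Policy

### A. Probabilistic Scheduling

Suppose that, at some backlog, the scheduler transmits with probability $f_w$ in channel state $w$. The least power needed for an overall transmission probability $\mu$ is

$$
\varphi(\mu)=\min\Big\{\sum_w\eta_wP_wf_w:\ \sum_w\eta_wf_w=\mu,\ 0\le f_w\le1\Big\}. \tag{1}
$$

Put $\bar P=\varphi(1)$, $P_{\min}=\varphi(\lambda)$ and $P_{\max}=\lambda\bar P$. Let $\psi(\nu)=\sum_w\eta_w(\nu-P_w)^+$. For every real $\nu$ and every $f$ feasible in (1),

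$$
\sum_w\eta_wP_wf_w\ge\nu\mu-\psi(\nu). \tag{2}
$$

Equality holds if $f_w=1$ for $P_w<\nu$ and $f_w=0$ for $P_w>\nu$. Every $\mu$ can be obtained in this way with $\nu\in\{P_1,\dots,P_W\}$.

If a backlog is followed by a transmission with frequency $\tau$ and by silence with frequency $\iota$, the least power spent at that backlog is

$$
\Phi(\tau,\iota)=(\tau+\iota)\,\varphi\Big(\frac{\tau}{\tau+\iota}\Big)=\max_{0\le\nu\le P_1}\big\{(\nu-\psi(\nu))\tau-\psi(\nu)\iota\big\}, \tag{3}
$$

with $\Phi(0,0)=0$. The last expression shows that $\Phi$ is convex, subadditive and $P_1$-Lipschitz in each argument.

### B. Steady States

In a steady state, let $\tau_k=\Pr\{t[n]=k,s[n]=1\}$ and $\iota_k=\Pr\{t[n]=k,s[n]=0\}$. The queue length then has law $\pi_k=\iota_k+\tau_{k+1}$. Accordingly, we call a pair of nonnegative sequences $(\tau,\iota)$ *balanced* if

$$
\tau_0=0,\qquad\sum_k(\tau_k+\iota_k)=1,\qquad \tau+\iota=\theta*\pi .
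$$

Let $V,V_0,V_1,\dots$ be i.i.d. with $\Pr\{V=j\}=\Pr\{a>j\}/\lambda$ for $j\ge0$. This is the number of packets ahead of a typical packet in its own batch. Let $G$ be independent of them, with $\Pr\{G=j\}=(1-\lambda)\lambda^j$ for $j\geq 0$. Define

$$
Z=V_1+\dots+V_G,\qquad T=1+V_0+Z. \tag{4}
$$

Below, $Y$ always denotes a nonnegative integer random variable independent of these.

**Lemma 1.** *The balanced pairs are exactly the pairs*

$$
\tau_k=\lambda\Pr\{Y+T=k\},\qquad \iota_k=(1-\lambda)\Pr\{Y=k\},
$$

*where the law of $Y$ is arbitrary. The corresponding $\pi$ is the law of $Y+Z$.*

*Proof.* Use generating functions on $0<z<1$. Let $A(z)=\mathbb Ez^a$ and $R(z)=\mathbb Ez^V$. Then $\lambda R=(1-A)/(1-z)$ and $1-\lambda R=(A-z)/(1-z)>0$. Also $\mathbb Ez^Z=(1-\lambda)/(1-\lambda R)$ and $\mathbb Ez^T=zR\,\mathbb Ez^Z$. The balance equation $\hat\tau+\hat\iota=A(\hat\iota+\hat\tau/z)$ is equivalent to

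$$
\hat\tau=\frac{z\lambda R}{1-\lambda R}\,\hat\iota=\frac{\lambda}{1-\lambda}\,\hat\iota\;\mathbb Ez^T .
$$

Letting $z\uparrow1$ shows that the total mass is one exactly when $\sum_k\iota_k=1-\lambda$. Finally, $\hat\pi=\hat\iota+\hat\tau/z=\hat\iota/(1-\lambda R)$. ∎

The choice $Y=0$ describes the policy that transmits whenever it can. Its queue length is $Z$, and $T$ is the first-come first-served sojourn time of a typical packet, including the slot of transmission. Since $\mathbb EV=\xi/\lambda$, this policy has delay $D_{\min}$, where

$$
D_{\min}=\frac{\mathbb EZ}{\lambda}=\frac{\xi}{\lambda(1-\lambda)},\qquad
\mathbb ET=1+D_{\min}=\frac12\Big(1+\frac{\sigma^2}{\lambda(1-\lambda)}\Big). \tag{5}
$$

For Bernoulli arrivals, $T=1$.

## IV. Delay and Power Tradeoff

### A. Convex Problem Formulation

For $Y$ of finite mean, define

$$
\mathcal P(Y,T)=\sum_{k\ge0}\Phi\big(\lambda\Pr\{Y+T=k\},\,(1-\lambda)\Pr\{Y=k\}\big),
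$$

and let

$$
J_T(p)=\inf\{\mathbb EY:\ \mathcal P(Y,T)\le p\}. \tag{6}
$$

The quantity $\mathcal P(Y,T)-P_{\min}$ is an $f$-divergence between the laws of $Y+T$ and $Y$. At a given rate, the channel selects the divergence and the traffic selects the shift.

**Theorem 1.** *No policy of finite delay has $P<P_{\min}$. For $p>P_{\min}$, the excess delay is*

$$
\Delta_\theta(p):=D_\theta^*(p)-D_{\min}=J_T(p)/\lambda .
$$

*On $(P_{\min},\infty)$, the function $J_T$ is finite, convex and nonincreasing. It is positive exactly when $p<P_{\max}$.*

*Proof.* See Appendix A. ∎

### B. Two-State Channels

For $0\le u\le1$, the generalized Lorenz curve of $T$ is

$$
L_T(u)=\int_0^uF_T^{-1}(v)\,dv=\sum_{k\ge0}\big(u-\Pr\{T\le k\}\big)^+ .
$$

Two-state channels will show that our bounds are sharp. Threshold solutions for such channels are known [7]–[9]. We need the value in the following form.

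Take $(P_1,P_2)=(2,1)$ and $(\eta_1,\eta_2)=(\delta,1-\delta)$, with $0<\delta\le1-\lambda$. Put

$$
\rho=\frac{(1-\delta)(1-\lambda)}{\delta\lambda}\ge1,\qquad p_u=\lambda+\delta\lambda(1-u).
$$

As $u$ ranges over $(0,1)$, the budget $p_u$ ranges over $(P_{\min},P_{\max})$. With independent copies $T_i$ of $T$, let

$$
\Lambda_\rho(k)=\sum_{j\ge0}\rho^{-j}\Pr\{T_1+\dots+T_j\le k\}.
$$

**Lemma 2.** *For this channel and $0<u<1$,*

$$
J_T(p_u)=\sum_{k\ge0}\Big(1-\big(1-\tfrac u\rho\big)\Lambda_\rho(k)\Big)^+ . \tag{7}
$$

*Moreover:*

*(a) for fixed $u$, $\rho J_T(p_u)\to L_T(u)$ as $\delta\downarrow0$;*

*(b) for $\delta=1-\lambda$, $(1-u)J_T(p_u)\to\mathbb ET/2$ as $u\uparrow1$.*

*Proof.* See Appendix B. ∎

## V. Dual-Threshold-Based Policy and Its Concave Profile

We return to a general channel. Let $\bar\eta_w=\sum_{j\ge w}\eta_j$ and $C_w=\sum_{j\ge w}\eta_jP_j$. For real $x$, define

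$$
g(x)=\min_{1\le w\le W}\frac{C_w+(1-\bar\eta_w)x}{\bar\eta_w}.
$$

This function is concave, nondecreasing and at most $\bar P$, and $g(0)=P_W$.

We have $\psi(\nu)=\max\{0,\max_w(\bar\eta_w\nu-C_w)\}$. Hence, for $x\ge0$, the number $\nu=x+g(x)$ is the largest solution of $\psi(\nu)=x$. In particular, $g(x)=\bar P$ for $x\ge\psi(P_1)$. Using this $\nu$ in (2) gives

$$
\Phi(\tau,\iota)\ge g(x)\tau-x\iota,\qquad x\ge0. \tag{8}
$$

Equality holds when the scheduler transmits exactly in the states with $\psi(P_w)\le x$.

**Lemma 3.** *Let $c>0$ and $\gamma\in\mathbb R$. Suppose that numbers $S(k)\ge0$ satisfy*

$$
(1-\lambda)S(k)+\gamma\le ck+\lambda\,\mathbb E\,g(S(k+T)),\qquad k=0,1,\dots
$$

*Then $c\,\mathbb EY+\mathcal P(Y,T)\ge\gamma$ for every $Y$ of finite mean.*

*Proof.* Since $g\le\bar P$, the sequence $S$ grows at most linearly. Apply (8) with $x=S(k)$ to the $k$th term of $\mathcal P$. This gives

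$$
\mathcal P(Y,T)\ge\lambda\,\mathbb E\,g(S(Y+T))-(1-\lambda)\,\mathbb E\,S(Y)\ge\gamma-c\,\mathbb EY. \qquad ∎
$$

The next theorem shows that the best such bound comes from a concave function of a real variable.

**Theorem 2.** *For each $c>0$ there are a number $\gamma(c)$ and a concave function $S$ on $[0,\infty)$, with $S(0)=0$ and $S(x)-cx$ nondecreasing, such that*

$$
(1-\lambda)S(x)+\gamma(c)=cx+\lambda\,\mathbb E\,g(S(x+T))\qquad\text{for all real }x\ge0. \tag{9}
$$

*Let $\Omega_c$ be the dual-threshold policy that transmits in state $w$ exactly when*

$$
t[n]\ge I_w:=\min\{k\in\mathbb Z:\ k\ge1,\ S(k)\ge\psi(P_w)\}.
$$

*Then the following hold.*

*(a) $\gamma(c)=\min_Y\{c\,\mathbb EY+\mathcal P(Y,T)\}$, and $\Omega_c$ minimizes $c\lambda D+P$ over all policies.*

*(b) $\gamma(c)\le cJ_T(p)+p$ for all $p>P_{\min}$. For each $p\in(P_{\min},P_{\max})$, equality holds for some $c>0$.*

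*Proof.* See Appendix C. ∎

## VI. The Effect of Burstiness

For integrable random variables, $X\le_{\rm icv}X'$ means that $\mathbb E\chi(X)\le\mathbb E\chi(X')$ for every nondecreasing concave $\chi$. We use three standard facts [19, Sec. 4.A]:

- The relation is equivalent to $L_X\le L_{X'}$ on $[0,1]$.
- It is equivalent to $\mathbb E\min\{X,t\}\le\mathbb E\min\{X',t\}$ for all $t$.
- It is preserved by independent sums and by mixtures.

### A. Sharp Comparison of Two Arrival Laws

Let $\theta$ and $\theta'$ have the same mean $\lambda$, with sojourn times $T$ and $T'$ given by (4). Put

$$
\kappa^-=\inf_{0<u\le1}\frac{L_T(u)}{L_{T'}(u)},\qquad\kappa^+=\sup_{0<u\le1}\frac{L_T(u)}{L_{T'}(u)}.
$$

Both numbers are finite and positive, because $u\le L_T(u)\le u\,\mathbb ET$, and likewise for $T'$.

**Theorem 3.** *For every channel and every $p\in(P_{\min},P_{\max})$,*

$$
\kappa^-\le\frac{\Delta_\theta(p)}{\Delta_{\theta'}(p)}\le\kappa^+ .
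$$

*The infimum and supremum of the middle term over channels and budgets are exactly $\kappa^-$ and $\kappa^+$. This remains true if only two-state channels are allowed.*

*Proof.* Write $\kappa=\kappa^+$. Then $L_T\le\kappa L_{T'}=L_{\kappa T'}$, so $T\le_{\rm icv}\kappa T'$.

Apply Theorem 2 to $\theta$, choosing $c$ with $\gamma(c)=cJ_T(p)+p$. The function $g\circ S$ is nondecreasing and concave. Put $\tilde S(k)=S(\kappa k)$. Equation (9) at $x=\kappa k$ gives

$$
\begin{aligned}
(1-\lambda)\tilde S(k)+\gamma(c)&=c\kappa k+\lambda\,\mathbb E\,g(S(\kappa k+T))\\
&\le c\kappa k+\lambda\,\mathbb E\,g(S(\kappa k+\kappa T'))\\
&=c\kappa k+\lambda\,\mathbb E\,g(\tilde S(k+T')).
\end{aligned}
$$

Lemma 3, applied to $T'$ with multiplier $c\kappa$, yields

$$
c\kappa J_{T'}(p)+p\ge\gamma(c)=cJ_T(p)+p .
$$

Thus $J_T(p)\le\kappa J_{T'}(p)$, which is the upper bound by Theorem 1. Exchanging the two laws gives the lower bound.

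By Lemma 2(a), $\Delta_\theta(p_u)/\Delta_{\theta'}(p_u)\to L_T(u)/L_{T'}(u)$ as $\delta\downarrow0$, for each $u\in(0,1)$. The limit is continuous at $u=1$, so both constants are sharp. ∎

The case $\kappa^+\le1$ identifies the exact burstiness order.

**Corollary 1.** *Let $\theta$ and $\theta'$ have the same mean. Then $\Delta_\theta(p)\le\Delta_{\theta'}(p)$ for every channel and every $p>P_{\min}$ if and only if $T\le_{\rm icv}T'$. If the variances also agree, the same condition is necessary and sufficient for $D^*_\theta(p)\le D^*_{\theta'}(p)$ on all such channels and budgets.*

Now take $\theta'$ to be Bernoulli. Its tradeoff $D^*_{\rm Ber}$ is computed in [7]. Here $L_{T'}(u)=u$. Since $\Pr\{T=1\}>0$, the ratio $L_T(u)/u$ rises from $1$ to $\mathbb ET$. Theorem 3 and (5) give the following bounds.

**Corollary 2.** *For every arrival law, every channel and every $p>P_{\min}$,*

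$$
1+D_{\min}+D^*_{\rm Ber}(p)\;\le\;1+D^*_\theta(p)\;\le\;\frac12\Big(1+\frac{\sigma^2}{\lambda(1-\lambda)}\Big)\big(1+D^*_{\rm Ber}(p)\big). \tag{10}
$$

The factor on the right is the Pollaczek–Khinchine factor of the uncontrolled queue. It bounds the whole optimally controlled curve, with no increase in the power budget. By Lemma 2(b), every arrival law attains this factor in the large-delay limit on the channel with $\delta=1-\lambda$.

### B. Extremal Traffic for Given Mean and Variance

Fix $\lambda$, $\sigma^2$ and $M\ge2$, such that $\beta=\mathbb E[a^2]/\lambda=1+2\xi/\lambda$ lies in $[1,M]$. Let $b=\lfloor\beta\rfloor$. Define two laws by

$$
\theta^+_b=\frac{\lambda(b+1-\beta)}{b},\qquad\theta^+_{b+1}=\frac{\lambda(\beta-b)}{b+1},
$$

$$
\theta^-_1=\frac{\lambda(M-\beta)}{M-1},\qquad\theta^-_M=\frac{\lambda(\beta-1)}{M(M-1)},
$$

with the remaining mass at zero. Both have mean $\lambda$ and variance $\sigma^2$. The bursts of $\theta^+$ are as equal in size as possible. The law $\theta^-$ mixes single packets with bursts of the largest size.

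**Theorem 4.** *Every law $\theta$ on $\{0,\dots,M\}$ with mean $\lambda$ and variance $\sigma^2$ satisfies*

$$
D^*_{\theta^-}(p)\le D^*_\theta(p)\le D^*_{\theta^+}(p)
$$

*for every channel and every $p>P_{\min}$. As $M\to\infty$ with everything else fixed, $D^*_{\theta^-}(p)\to D_{\min}+D^*_{\rm Ber}(p)$.*

*Proof.* See Appendix D. ∎

So the lower bound in (10) is the exact infimum over all bounded laws with the given two moments, at each channel and budget. It follows that the ordering by variance seen in the experiments of [9] can fail by any factor.

**Corollary 3.** *For every $\lambda\in(0,1)$ and $K>1$, there are laws $\theta,\theta'$ of mean $\lambda$, a two-state channel and a budget $p\in(P_{\min},P_{\max})$ with*

$$
\operatorname{Var}_\theta(a)\ge K\operatorname{Var}_{\theta'}(a),\qquad D^*_\theta(p)\le D^*_{\theta'}(p)/K .
$$

*Proof.* Choose $\theta'$ with $\mathbb ET'>2K$. Let $\sigma^2=K\operatorname{Var}_{\theta'}(a)$, and let $D_{\min}$ be given by (5) for this $\sigma^2$. By Lemma 2(b), on the channel with $\delta=1-\lambda$ there is a budget $p$ with

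$$
D^*_{\theta'}(p)>2K D^*_{\rm Ber}(p),\qquad D^*_{\rm Ber}(p)>D_{\min}.
$$

Take $\theta=\theta^-$. For large $M$, Theorem 4 gives $D^*_\theta(p)<2D^*_{\rm Ber}(p)$. ∎

### C. The Minimax Policy

We now drop the assumption that the arrivals are i.i.d. Let $\mathcal F_n$ be the history of arrivals, channel states and decisions through slot $n$. Let $\mathcal A$ be the class of arrival mechanisms that choose the law of $a[n]\in\{0,\dots,M\}$ as a function of $\mathcal F_{n-1}$, subject to

$$
\mathbb E\big[a[n]\mid\mathcal F_{n-1}\big]\le\lambda,\qquad\mathbb E\big[a[n](a[n]-1)\mid\mathcal F_{n-1}\big]\le2\xi. \tag{11}
$$

We assume $1+2\xi/\lambda\le M$, and that $h[n]$ is independent of $(\mathcal F_{n-1},a[n])$. The traffic may be nonstationary and may react to the queue and to the scheduler.

**Theorem 5.** *For every channel and every $p>P_{\min}$, there is one policy that achieves*

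$$
P\le p,\qquad\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\,q[n]\le\lambda D^*_{\theta^+}(p)
$$

*against every member of $\mathcal A$. It switches among the policies $\Omega_c$ of $\theta^+$, and of the traffic it needs to know only $\lambda$ and $\xi$. No policy that meets the power constraint on $\mathcal A$ guarantees a smaller average queue length.*

*Proof.* See Appendix E. ∎

## VII. Numerical Results

Let $\lambda=1/2$, $\sigma^2=3/4$ and $M=3$, so that $D_{\min}=1$. On $\{0,1,2,3\}$, the extremal laws are $\theta^+=(\frac34,0,\frac14,0)$ and $\theta^-=(\frac23,\frac14,0,\frac1{12})$. For the two-state channel with $\delta=1/2$, formula (7) gives the following delays, rounded to three decimals.

| $p$ | $D^*_{\rm Ber}$ | lower bound on $D^*_\theta$ from (10) | $D^*_{\theta^-}$ | $D^*_{\theta^+}$ | upper bound on $D^*_\theta$ from (10) |
|---|---|---|---|---|---|
| $2/3$ | 0.667 | 1.667 | 1.667 | 1.889 | 2.333 |
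| $5/8$ | 1.000 | 2.000 | 2.563 | 2.778 | 3.000 |
| $7/12$ | 2.000 | 3.000 | 4.428 | 4.687 | 5.000 |

By Theorem 4, every law with these values of $\lambda$, $\sigma^2$ and $M$ lies between the columns for $\theta^-$ and $\theta^+$.

## VIII. Conclusion

For fixed-rate transmission over i.i.d. fading, the burstiness of i.i.d. traffic is measured exactly by the generalized Lorenz curve of its unlimited-power sojourn time. This curve gives the best channel-independent comparison of the excess delays of any two laws of equal rate. Mean and variance give a sharp upper bound on the delay, but they do not order the tradeoff curves.

The proofs use one queue, one packet per slot and independent channel states. Condition (11) also excludes correlated sources whose conditional rate at times exceeds $\lambda$. Such sources, adaptive rates and multiple users are left open.

## Appendix A: The Proof of Theorem 1

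*1) Properties of $J_T$.* By (3), $\mathcal P(Y,T)$ is convex in the law of $Y$, and it is at least $\Phi(\lambda,1-\lambda)=P_{\min}$.

Let $\Pr\{Y_\epsilon=k\}=\epsilon(1-\epsilon)^k$. The laws of $Y_\epsilon+1$ and $Y_\epsilon$ are at $\ell^1$ distance $2\epsilon$, so those of $Y_\epsilon+T$ and $Y_\epsilon$ are at distance at most $2\epsilon\,\mathbb ET$. Since $\Phi$ is Lipschitz, $\mathcal P(Y_\epsilon,T)\to P_{\min}$ as $\epsilon\downarrow0$. Hence $J_T$ is finite, convex and nonincreasing on $(P_{\min},\infty)$.

We have $\mathcal P(0,T)=P_{\max}$. The Lipschitz property also gives

$$
\mathcal P(Y,T)\ge P_{\max}-2P_1\Pr\{Y\ne0\}\ge P_{\max}-2P_1\mathbb EY .
$$

So $J_T(p)>0$ exactly when $p<P_{\max}$.

*2) Converse.* Take any policy with $D<\infty$. Average the law of $(t[n],h[n],s[n])$ over $1\le n\le N$. These averages are tight, because $t[n]\le q[n]+1$. Pass to a subsequence that converges in $\ell^1$. In the limit, let $\tau_{k,w}$ be the probability of $(k,w,1)$, let $\tau_k=\sum_w\tau_{k,w}$, and let $\iota_k$ be the probability of backlog $k$ and silence.

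The averaged laws of $q[n]$ and $q[n-1]$ differ by at most $2/N$ in $\ell^1$, and $a[n]$ is independent of $q[n-1]$. Hence $(\tau,\iota)$ is balanced. Let $Y$ be given by Lemma 1. Fatou's lemma gives $\lambda D\ge\mathbb EY+\mathbb EZ$.

Since $h[n]$ is independent of $t[n]$, we have $\tau_{k,w}\le\eta_w(\tau_k+\iota_k)$. By (1), $\sum_wP_w\tau_{k,w}\ge\Phi(\tau_k,\iota_k)$. Therefore

$$
D\ge D_{\min}+\mathbb EY/\lambda,\qquad P\ge\mathcal P(Y,T)\ge P_{\min}. \tag{12}
$$

*3) Achievability.* First let $Y$ have finite mean and full support, and let $(\tau,\iota)$ be its balanced pair. Since $\Pr\{T=1\}>0$, we have $\tau_k>0$ for all $k\ge1$. At backlog $k$, use a minimizer of (1) for $\mu=\tau_k/(\tau_k+\iota_k)$. The law $\pi$ of $Y+Z$ is stationary for this policy.

Since $\theta_0>0$, state $0$ can be reached from every state. So $\pi$ is the unique stationary law, $\pi_0>0$, and the Cesàro averages of $\Pr\{q[n]=k\}$ converge to $\pi_k$. Stationarity and $q[0]=0$ also give $\Pr\{q[n]=k\}\le\pi_k/\pi_0$. By dominated convergence,

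$$
D=D_{\min}+\mathbb EY/\lambda,\qquad P=\mathcal P(Y,T).
$$

For a general feasible $Y$, fix $\epsilon$ with $\mathcal P(Y_\epsilon,T)<p$. Mix the law of $Y$ with a small weight of the law of $Y_\epsilon$. The mixture has full support and is feasible by convexity. Its mean tends to $\mathbb EY$ as the weight tends to zero. ∎

## Appendix B: The Proof of Lemma 2

For this channel, $\Phi(\tau,\iota)=\tau+(\delta\tau-(1-\delta)\iota)^+$. Let $y$ and $x$ be the laws of $Y$ and $Y+T$, and put $d=y-x/\rho$. Then

$$
\mathcal P(Y,T)=\lambda+\delta\lambda\Big(1-\sum_k\min\{x_k,\rho y_k\}\Big),\qquad
\sum_k\min\{x_k,\rho y_k\}=\rho\Big(1-\sum_kd_k^+\Big).
$$

The constraint $\mathcal P\le p_u$ is therefore $\sum_kd_k^+\le\epsilon$, where $\epsilon=1-u/\rho$.

Since $T\ge1$, the relation between $d$ and $y$ is triangular. Its inverse is $y=d*\omega$, where $\omega_k=\sum_{j\ge0}\rho^{-j}\Pr\{T_1+\dots+T_j=k\}$. Every feasible $Y$ thus satisfies

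$$
\Pr\{Y\le k\}=\sum_{j\le k}d_j\Lambda_\rho(k-j)\le\epsilon\Lambda_\rho(k).
$$

Summing $\Pr\{Y>k\}$ over $k$ proves "$\ge$" in (7).

For the other direction, note that $\epsilon\Lambda_\rho(0)=\epsilon<1$. As $k\to\infty$, $\epsilon\Lambda_\rho(k)$ tends to $(\rho-u)/(\rho-1)>1$, or to infinity if $\rho=1$. Let $k_0$ be the first index with $\epsilon\Lambda_\rho(k_0)\ge1$. Define $Y$ by $\Pr\{Y\le k\}=\min\{1,\epsilon\Lambda_\rho(k)\}$. Then $y_k=\epsilon\omega_k$ for $k<k_0$, $y_{k_0}\le\epsilon\omega_{k_0}$, and $y_k=0$ for $k>k_0$. It follows that $d_0=\epsilon$ and $d_k\le0$ for $k\ge1$. This $Y$ is feasible, which proves (7).

(a) As $\delta\downarrow0$ we have $\rho\to\infty$. Uniformly in $k$, $\Lambda_\rho(k)=1+\rho^{-1}\Pr\{T\le k\}+O(\rho^{-2})$, and so

$$
\rho\big(1-\epsilon\Lambda_\rho(k)\big)=u-\Pr\{T\le k\}+O(1/\rho).
$$

For large $\rho$, the terms of (7) with $\Pr\{T\le k\}\ge(1+u)/2$ vanish. Finitely many terms remain, and we may pass to the limit in each.

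(b) Here $\rho=1$ and $\epsilon=1-u$. The elementary renewal theorem gives $\Lambda_1(k)/k\to1/\mathbb ET$. Hence $\epsilon$ times the sum in (7) tends to $\int_0^\infty(1-x/\mathbb ET)^+dx=\mathbb ET/2$. ∎

## Appendix C: The Proof of Theorem 2

*1) Construction of $S$.* On the whole real line, define

$$
S_0(x)=\frac{cx+\lambda\bar P}{1-\lambda},\qquad S_{j+1}(x)=\frac{cx+\lambda\,\mathbb E\,g(S_j(x+T))}{1-\lambda}.
$$

Recall that $g$ is concave, nondecreasing and at most $\bar P$. By induction, each $S_j$ is finite and concave, $S_j\le S_0$, and $S_j(x)-cx$ is nondecreasing.

Choose $x_1$ with $S_0(x_1)=\psi(P_1)$. Then $S_1=S_0$ on $[x_1,\infty)$. Since $T\ge1$, induction gives $S_{j+1}=S_j$ on $[x_1-j,\infty)$. The sequence is thus eventually constant on every half-line $[x,\infty)$.

The limit $S_\infty$ is a fixed point of the recursion and has the properties just listed. It is therefore continuous and strictly increasing, with range $\mathbb R$. Let $x_0$ be its zero. Then $S(x)=S_\infty(x+x_0)$ and $\gamma(c)=-cx_0$ satisfy (9).

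*2) A moment bound.* Suppose that a policy transmits whenever $t[n]\ge I$. Suppose also that the arrivals are at most $M$ and have conditional mean at most $\lambda$. Put $\epsilon=(1-\lambda)/(2M^2)$. From $e^{\epsilon(a-1)}\le1+\epsilon(a-1)+\epsilon^2M^2$ we get

$$
\mathbb Ee^{\epsilon q[n]}\le\Big(1-\frac{\epsilon(1-\lambda)}2\Big)\mathbb Ee^{\epsilon q[n-1]}+e^{\epsilon(I+M)},
$$

and hence

$$
\sup_n\mathbb Ee^{\epsilon q[n]}<\infty. \tag{13}
$$

*3) Proof of (a).* By (13) with $I=I_1$, the queue under $\Omega_c$ has a stationary law of finite mean. Since $\psi(P_W)=0$, we have $I_W=1$, so state $0$ can be reached from every state. Let $Y_c$ correspond to this steady state through Lemma 1. The policy uses the cheapest channel states first. As in Appendix A, it therefore has

$$
D=D_{\min}+\mathbb EY_c/\lambda,\qquad P=\mathcal P(Y_c,T).
$$

At each backlog $k\ge1$, the policy gives equality in (8) with $x=S(k)$. At $k=0$ both sides vanish, since $\tau_0=S(0)=0$. By (9), both inequalities in the proof of Lemma 3 are then equalities. So $c\,\mathbb EY_c+\mathcal P(Y_c,T)=\gamma(c)$. Lemma 3 and (12) now give (a).

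*4) Proof of (b).* The inequality follows from (a) and (6).

Let $P_{\min}<p<P_{\max}$. The function $J_T$ is convex, positive at $p$ and zero at $P_{\max}$. It therefore has a negative subgradient at $p$, which we write as $-1/c$. For any $Y$ and any $p'>\mathcal P(Y,T)$,

$$
\mathbb EY\ge J_T(p')\ge J_T(p)-(p'-p)/c .
$$

Let $p'\downarrow\mathcal P(Y,T)$ and minimize over $Y$. This gives $\gamma(c)\ge cJ_T(p)+p$. ∎

## Appendix D: The Proof of Theorem 4

For a law $\vartheta$ on $\{0,\dots,M\}$ and integers $t,m\ge1$, put

$$
\xi_\vartheta(t)=\sum_{j=1}^t\mathbb E_\vartheta(a-j)^+,\qquad e_t(m)=\frac1m\sum_{j=1}^t(m-j)^+ .
$$

Then $\xi_\vartheta(t)=\sum_{m\ge1}m\vartheta_me_t(m)$. If $\vartheta$ has mean $\lambda$, then also $\xi_\vartheta(t)=\lambda\,\mathbb E\min\{V,t\}$.

We have $e_t(m)=(m-1)/2$ for $m\le t+1$, and $e_t(m)=t-t(t+1)/(2m)$ for $m\ge t$. Hence

$$
e_t(m+1)-e_t(m)=\frac12\min\Big\{1,\frac{t(t+1)}{m(m+1)}\Big\}.
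$$

So $e_t$ is increasing and concave on the positive integers, with $e_t(1)=0$.

*1) The worst law.* Let $\alpha_0+\alpha_1(m-1)$ be the line that agrees with $e_t$ at $b$ and $b+1$. It lies above $e_t$ on the positive integers. We have $\alpha_1\ge0$, and $\alpha_0\ge e_t(1)=0$. Multiply by $m\vartheta_m$ and sum. Whenever $\mathbb E_\vartheta a\le\lambda$ and $\mathbb E_\vartheta[a(a-1)]\le2\xi$, this gives

$$
\xi_\vartheta(t)\le\alpha_0\lambda+2\alpha_1\xi=\xi_{\theta^+}(t). \tag{14}
$$

*2) The best law.* The line that agrees with $e_t$ at $1$ and $M$ lies below $e_t$ on $\{1,\dots,M\}$. Since $\theta$ and $\theta^-$ have the same two moments, the same summation gives $\xi_\theta(t)\ge\xi_{\theta^-}(t)$.

The variable $V$ is integer valued, so these inequalities extend to real $t$ by linear interpolation. Hence $V^-\le_{\rm icv}V\le_{\rm icv}V^+$, where the superscripts indicate the laws $\theta^-$ and $\theta^+$. By (4), $T^-\le_{\rm icv}T\le_{\rm icv}T^+$. Corollary 1 gives the two bounds.

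*3) The limit.* Under $\theta^-$, $\Pr\{V\ne0\}\le(\beta-1)/(M-1)$. A union bound in (4) gives

$$
\Pr\{T^-\ne1\}\le\epsilon_M:=\frac{\beta-1}{(M-1)(1-\lambda)}.
$$

So $|\mathcal P(Y,T^-)-\mathcal P(Y,1)|\le2P_1\epsilon_M$ for all $Y$. Together with Corollary 2, this gives

$$
J_1(p)\le J_{T^-}(p)\le J_1(p-2P_1\epsilon_M)
$$

for large $M$. The convex function $J_1=\lambda D^*_{\rm Ber}$ is continuous at $p$, which proves the limit. ∎

## Appendix E: The Proof of Theorem 5

The class $\mathcal A$ contains i.i.d. arrivals of law $\theta^+$, so no smaller guarantee is possible. It remains to construct the policy. Throughout, $V$, $T$, $S$, $\gamma(c)$ and $\Omega_c$ refer to $\theta^+$. Put

$$
Q^\circ=\lambda D^*_{\theta^+}(p),\qquad\Gamma(c)=\gamma(c)+\frac{c\xi}{1-\lambda}.
$$

*1) A value function.* Fix $c>0$. For integers $k\ge0$, let

$$
H(k)=\sum_{j=1}^k\big(S(j)+g(S(j))\big),\qquad U(k)=H(k)-S(k).
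$$

Since $\gamma(c)\ge0$, equation (9) gives $ck\le S(k)\le(ck+\bar P)/(1-\lambda)$. Hence

$$
0\le H(k)\le C(1+c)(1+k^2), \tag{15}
$$

with $C$ independent of $c$. Under $\Omega_c$, the identity $\psi(S(k)+g(S(k)))=S(k)$ and $S(0)=0$ give

$$
\mathbb E\big[P_{h[n]}s[n]+H(q[n])\mid\mathcal F_{n-1},a[n]\big]=U(t[n]). \tag{16}
$$

The increments of $U$ are

$$
d(k)=U(k)-U(k-1)=g(S(k))+S(k-1),\qquad k\ge1 .
$$

By Theorem 2, they are nonnegative, nondecreasing and concave in $k$.

By (4), $T$ has the law of $V+1$ with probability $1-\lambda$, and that of $V$ plus an independent copy of $T$ with probability $\lambda$. Use this in (9) at $k$, and then apply (9) at $k+V$. Since $\mathbb EV=\xi/\lambda$, we obtain

$$
(1-\lambda)S(k)+\gamma(c)-ck=\lambda\Big[(1-\lambda)\,\mathbb E\,d(k+V+1)+\gamma(c)-ck-\frac{c\xi}{\lambda}\Big].
$$

Also $\lambda\,\mathbb E\,d(k+V+1)=\mathbb E_{\theta^+}U(k+a)-U(k)$. Rearranging and dividing by $1-\lambda$ gives

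$$
ck+\mathbb E_{\theta^+}U(k+a)=H(k)+\Gamma(c). \tag{17}
$$

*2) The law $\theta^+$ is worst in every slot.* Let $v_j=d(k+j+1)-d(k+j)$ for $j\ge1$. This sequence is nonnegative and nonincreasing. For $0\le m\le M$,

$$
U(k+m)-U(k)=m\,d(k+1)+\sum_{j=1}^Mv_j(m-j)^+ .
$$

Taking expectations under a law $\vartheta$ and summing by parts gives

$$
\mathbb E_\vartheta U(k+a)-U(k)=d(k+1)\,\mathbb E_\vartheta a+\sum_{t=1}^{M-1}(v_t-v_{t+1})\,\xi_\vartheta(t)+v_M\,\xi_\vartheta(M).
$$

All coefficients are nonnegative. By (14), $\theta^+$ maximizes this expression among the conditional laws allowed by (11). With (16) and (17), it follows that in any slot where $\Omega_c$ is used,

$$
\mathbb E\big[c\,q[n-1]+P_{h[n]}s[n]+H(q[n])\mid\mathcal F_{n-1}\big]\le H(q[n-1])+\Gamma(c). \tag{18}
$$

*3) Choice of the multiplier.* Theorem 2(b) gives $\Gamma(c)\le c\lambda D^*_{\theta^+}(p')+p'$ for all $p'>P_{\min}$. Taking $p'=p$ shows that $\Gamma(c)\le cQ^\circ+p$. Taking $p'<p$ shows that $\Gamma(c_0)\le p$ for some $c_0>0$.

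For $c'\ge0$, put $c=\max\{c_0,c'\}$. The two bounds imply that, for all $q\ge0$,

$$
c'(q-Q^\circ)-p\le cq-\Gamma(c). \tag{19}
$$

Divide time into frames, with $j$ slots in frame $j$. Define the vectors

$$
X_j=\sum_{n\in\text{frame }j}\big(q[n-1]-Q^\circ,\ P_{h[n]}s[n]-p\big),\qquad B_j=(X_1+\dots+X_j)^+ .
$$

The positive part is taken in each coordinate, and $B_0=0$. In frame $j$, the policy runs $\Omega_{c_j}$, where

$$
c_j=\max\{c_0,c_j'\},\qquad c_j'=\frac{B_{j-1,1}}{B_{j-1,2}+1}.
$$

*4) Analysis.* Since $S(k)\ge c_0k$ for every multiplier used, the policy always transmits when $t[n]\ge\lceil\psi(P_1)/c_0\rceil$. By (13), all moments of $q[n]$ are bounded uniformly in $n$. Below, $C$ denotes constants independent of $j$. By Minkowski's inequality, $\|X_j\|_{L^2}\le Cj$ and $\|B_j\|_{L^2}\le Cj^2$.

Let $q_j$ be the queue length at the start of frame $j$, and let $\mathbb E_j$ denote expectation given the history at that time. Sum (18) over the frame, apply (15) and (19), and multiply by $B_{j-1,2}+1$. This gives

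$$
\mathbb E_j\big\langle B_{j-1}+(0,1),\,X_j\big\rangle\le C\,(1+|B_{j-1}|)(1+q_j^2).
$$

By the Cauchy–Schwarz inequality, $\mathbb E\langle B_{j-1},X_j\rangle\le Cj^2$. Since $|B_j|\le|B_{j-1}+X_j|$,

$$
\mathbb E|B_j|^2\le\mathbb E|B_{j-1}|^2+Cj^2 .
$$

Hence $\mathbb E|B_j|\le Cj^{3/2}$.

The first $j$ frames contain $j(j+1)/2$ slots, and an unfinished frame contributes $O(j)$ in expectation. Over $N$ slots, the expected average queue length and power are therefore at most $Q^\circ+O(N^{-1/4})$ and $p+O(N^{-1/4})$. ∎
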